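# On the bias of covariance tapering in Gaussian random field models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A mean-zero Gaussian random field whose covariance is known up to a factor $\sigma^2$ is observed at $n$ arbitrary sites. This article studies the bias of the tapered MLE of $\sigma^2$ over all taper ranges at once. If the taper is the square of a correlation function, the bias is never positive. If that correlation function also has a spectral density of exact polynomial order, the relative bias integrated over the logarithm of the range is comparable to $n^{-1}$ times the log-determinant of the correlation matrix. The constants depend on the taper alone. The upper bound on the absolute bias holds for every taper whose spectral density has exact polynomial order. We apply this to covariances on a fixed cube that are comparable to a Matérn covariance, using such a taper that is smoother than the field. In every dimension, the average of the tapered MLEs over a growing number of dyadic ranges above a polynomial cutoff is strongly consistent. No single prescribed sequence of ranges gives consistency for all these covariances and designs.

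**AMS 2000 subject classifications:** Primary 62M30; secondary 62F12, 15A45.

**Keywords and phrases:** Bias, covariance tapering, fixed-domain asymptotics, Gaussian random field, Hadamard product, strong consistency.

## 1. Introduction

Let $X$ be a mean-zero Gaussian random field on a subset of $\mathbb R^d$ with
$$\mathrm{Cov}(X(\mathbf x),X(\mathbf y))=\sigma^2K(\mathbf x,\mathbf y),$$
where $K$ is known and $\sigma>0$ is unknown. Stationarity is not assumed. We observe $\mathbf X_n=(X(\mathbf x_1),\dots,X(\mathbf x_n))'$ at distinct sites, called the design. The matrix $\mathbf R=(K(\mathbf x_i,\mathbf x_j))$ is assumed to be non-singular.

A *taper* is a continuous, even, positive definite function $\varphi:\mathbb R^d\to\mathbb R$ with $\varphi(0)=1$ and $\varphi(\mathbf x)=0$ for $\|\mathbf x\|\ge1$. For a range $\gamma>0$, the tapered matrix and the tapered MLE are
$$\mathbf R_\gamma=\Big(K(\mathbf x_i,\mathbf x_j)\,\varphi\Big(\frac{\mathbf x_i-\mathbf x_j}{\gamma}\Big)\Big)_{i,j},\qquad \hat\sigma^2_\gamma=\frac1n\mathbf X_n'\mathbf R_\gamma^{-1}\mathbf X_n .$$

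For Matérn covariances on a fixed domain, with $d\le3$ and a sufficiently smooth taper, Kaufman, Schervish and Nychka [9] proved strong consistency when $\gamma$ is fixed. Du, Zhang and Mandrekar [3] proved asymptotic normality for $d=1$. Wang and Loh [16] extended both results to $d\le 3$ and to ranges that shrink at a small polynomial rate. They also raised the problem of treating other covariance functions. For the exact likelihood, Castruccio [1] has developed a general theory for stationary models whose spectral densities have power-law expansions. Furrer, Bachoc and Du [4] studied tapering on increasing domains.

The tapered MLE is known to be biased. The two-taper estimator of [9] is unbiased, as is the estimator based on independent blocks (cf. Stein [13]). In the simulations of Wang and Loh [16], the bias is negative in all six experiments with the narrowest taper (their Table 2), while no negative value is reported without tapering (their Table 1). This suggests the following question. *Does the bias caused by tapering have a definite sign, and how much of it is there in total as the range runs over all scales?*

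Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $\mathbf R^{-1}\mathbf R_\gamma$, on which the analysis in [16] is based. Define
$$b(\gamma)=1-\frac{E\hat\sigma_\gamma^2}{\sigma^2}=1-\frac1n\sum_{k=1}^n\lambda_k^{-1},\qquad h(\gamma)=\frac1n\log\frac{|\mathbf R_\gamma|}{|\mathbf R|}=\frac1n\sum_{k=1}^n\log\lambda_k .$$
Thus $b(\gamma)>0$ means underestimation. Oppenheim's inequality [12] gives $h\ge0$. Also $h(\gamma)\to0$ as $\gamma\to\infty$, and for all small $\gamma$,
$$h(\gamma)=h_0:=\frac1n\log\frac{\prod_i\mathbf R_{ii}}{|\mathbf R|}.$$
The number $nh_0/2$ is the Kullback–Leibler divergence of the law of $\mathbf X_n$ from the product of its marginals.

We say that $\varphi$ is *of square type* if
$$\varphi(\mathbf x-\mathbf y)=\int S_s(\mathbf x,\mathbf y)^2\,\mu(ds),\qquad\forall\,\mathbf x,\mathbf y\in\mathbb R^d,\tag{1}$$
where $\mu$ is a $\sigma$-finite measure and the $S_s$ are real positive semidefinite kernels, measurable in $s$, with $S_s(\mathbf x,\mathbf x)\in\{0,1\}$. The square of any taper is of square type. Further examples are given in Section 2. Our first result settles the sign for these tapers.

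**Theorem 1.** *Let $\varphi$ be a taper of square type. For every $K$, design and $\gamma>0$, the estimator $\hat\sigma_\gamma^2$ is bounded above, for every realization, by an unbiased estimator of $\sigma^2$. In particular $b(\gamma)\ge0$.*

**Remark.** Oppenheim's inequality says that the geometric mean of the $\lambda_k$ is at least 1. Theorem 1 says this of the harmonic mean. For a squared taper, letting $\mathbf R$ tend to the matrix of ones gives the inequality of Vybíral [14]; see also Khare [11] and Gomi and Meckes [6]. The proof is short and, as in [6], rests on a classical bound for the inverse of a Hadamard product.

Write $\varphi(\mathbf x)=\int e^{\imath\mathbf w'\mathbf x}\hat\varphi(\mathbf w)d\mathbf w$. We say that $\varphi$ is *regular of order* $p>d$ if there are constants $0<c<C$ such that
$$c(1+\|\mathbf w\|)^{-p}\le\hat\varphi(\mathbf w)\le C(1+\|\mathbf w\|)^{-p},\qquad\forall\,\mathbf w\in\mathbb R^d.\tag{2}$$
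The Wendland tapers used in [16] are regular, and the square of a regular taper is regular of the same order. The main result of this article is

**Theorem 2.** *Let $\varphi$ be a regular taper. There are constants $L_0>1$ and $C$, depending only on $\varphi$, such that the following hold for every $n$, $K$, design, $\gamma>0$ and $L\ge L_0$.*

*(i) We have*
$$|b(\gamma)|\le C\,[h(\gamma)-h(L\gamma)]=\frac Cn\log\frac{|\mathbf R_\gamma|}{|\mathbf R_{L\gamma}|},\tag{3}$$
*and $\int_0^\infty|b(\gamma)|\,d\gamma/\gamma\le Ch_0$.*

*(ii) Suppose that $\varphi=\psi^2$, where $\psi$ is a regular taper. There is a constant $c_L>0$, depending only on $\psi$ and $L$, such that*
$$b(\gamma)\ge c_L\,[h(\gamma/L)-h(\gamma)].\tag{4}$$
*Moreover, with $c>0$ depending only on $\psi$,*
$$c_L\,h(\gamma)\le\sum_{j=0}^\infty b(L^j\gamma)\le C\,h(\gamma),\qquad c\,h_0\le\int_0^\infty b(\gamma)\frac{d\gamma}{\gamma}\le C\,h_0.\tag{5}$$

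**Remark.** By (5), the total bias is fixed, up to constants, by the amount of dependence in the data. Nothing is assumed about the smoothness or decay of $K$, the conditioning of $\mathbf R$, or the spacing of the sites. Although $b(\gamma)$ depends on every entry of $\mathbf R$, the right side of (3) involves only two tapered determinants. We have not computed numerical values for the constants.

Theorem 2 gives fixed-domain results that need neither equivalence of Gaussian measures nor a spectral expansion. Let
$$f_\nu(\mathbf w)=(1+\|\mathbf w\|^2)^{-\nu-d/2},\qquad \nu>0,$$
and let $M_\nu$ be the Matérn covariance with this spectral density. Fix $0<T<\infty$. Let $\mathcal K_\nu$ be the class of covariances $K$ on $[0,T]^d$ for which $K-c_1M_\nu$ and $c_2M_\nu-K$ are positive semidefinite kernels for some $0<c_1\le c_2$. These are the covariances, stationary or not, whose reproducing kernel Hilbert space is the Sobolev space of order $\nu+d/2$ with an equivalent norm. In the next two theorems the designs are non-random subsets of $[0,T]^d$ and may change with $n$.

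**Theorem 3.** *Let $d\ge1$, $K\in\mathcal K_\nu$, and let $\varphi$ be regular of order $2\nu+2\epsilon+d$ with $\epsilon>0$. Define*
$$a=\frac{\epsilon}{d(\nu+\epsilon)},\qquad\Gamma_n=\{2^{-j}:j=0,1,\dots\}\cap[n^{-a},1].$$
*There is a constant $C$, not depending on $n$ or the design, such that*
$$\sum_{\gamma\in\Gamma_n}E|\hat\sigma_\gamma^2-\sigma^2|\le C\sigma^2.\tag{6}$$
*Let $G_n\subseteq\Gamma_n$ be non-random with $\#G_n\to\infty$. Then*
$$\bar\sigma_n^2=\frac1{\#G_n}\sum_{\gamma\in G_n}\hat\sigma^2_\gamma$$
*converges to $\sigma^2$ with probability 1 and has mean absolute error $O(1/\#G_n)$. The same holds for $\hat\sigma^2_{\gamma_n^*}$, where $\gamma_n^*$ minimizes $|\mathbf R_\gamma|/|\mathbf R_{L\gamma}|$ over $G_n$ and $L\ge L_0$ is a fixed power of 2.*

The last result shows that a single range cannot be prescribed in advance.

**Theorem 4.** *Let $\varphi$ be as in Theorem 3.*

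*(i) For every sequence $\gamma_n\in(0,1]$, there are designs and a stationary $K$, with spectral density between $f_\nu/2$ and $3f_\nu/2$, such that $\liminf_n b(\gamma_n)>0$. In particular $\hat\sigma^2_{\gamma_n}$ is inconsistent.*

*(ii) Suppose that $\varphi$ is also of square type. For every sequence of non-empty sets $G_n\subseteq\Gamma_n$, there are designs and a $K\in\mathcal K_\nu$ such that*
$$\liminf_{n\to\infty}\,\#G_n\,(\sigma^2-E\bar\sigma_n^2)>0.$$
*Hence the rate for $\bar\sigma_n^2$ in Theorem 3 is exact, and $\bar\sigma_n^2$ is consistent for all $K\in\mathcal K_\nu$ and all designs if and only if $\#G_n\to\infty$.*

**Remark.** Theorem 1 of Wang and Loh [16] uses one range and only the upper bound in (2). It is restricted to Matérn covariances, $d\le3$, $\epsilon>\max\{d/4,1-\nu\}$ and exponents below $1/(4\nu+4\epsilon+2d)$. Under these restrictions our exponent $a$ is larger. Theorem 4 shows that their single-range conclusion does not extend to $\mathcal K_\nu$.

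**Remark.** In [16] the Matérn scale parameter $\alpha$ is unknown and is replaced by a working value $\alpha_1$. Put $\sigma_1^2=\sigma^2\alpha^{2\nu}/\alpha_1^{2\nu}$. If $\alpha_1\le\alpha$, the spectral density for $(\alpha_1,\sigma_1)$ dominates the true one, a comparison used by Kaufman and Shaby [10]. For a taper of square type, Theorem 1 then gives $E\hat\sigma_\gamma^2\alpha_1^{2\nu}\le\sigma^2\alpha^{2\nu}$. For $d\le3$ and any $\alpha_1$, the two Gaussian measures are equivalent (Zhang [18]), so Theorem 3 gives $\bar\sigma_n^2\alpha_1^{2\nu}\to\sigma^2\alpha^{2\nu}$ with probability 1.

Section 2 contains examples. Sections 3 to 5 state the lemmas, whose proofs are in the Appendix. Sections 6 to 9 prove the theorems.

We write $\circ$ for the Hadamard product, $|\mathbf A|$ for a determinant, and $\mathbf A\preceq\mathbf B$ if $\mathbf B-\mathbf A$ is positive semidefinite. A correlation matrix may be singular. The positive constants $c$ and $C$ may change from line to line.

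## 2. Examples

### 2.1. *Tapers covered by the theorems*

Let $D$ be a ball of diameter 1. In (1), take $S_s(\mathbf x,\mathbf y)=\mathcal I\{\mathbf x,\mathbf y\in D+s\}$ and let $\mu$ be Lebesgue measure divided by the volume of $D$. This shows that the triangular, circular and spherical tapers are of square type.

The Wendland-type taper $(1-r)_+^m(1+mr)$, $r=\|\mathbf x\|$, is the square of a taper if $m\ge d+5$. Indeed, differentiation shows that its square root equals
$$\frac{m(m+1)}{4\pi}\int_{\mathbb R^2}\xi\big(\sqrt{r^2+\|\mathbf y\|^2}\big)d\mathbf y,\qquad \xi(u)=(1-u)_+^{m/2-1}(1+mu)^{-1/2}.$$
The function $(1-\|\mathbf x\|)_+^\beta$ is positive definite on $\mathbb R^k$ when $\beta\ge(k+1)/2$ (cf. Gneiting [5]), and $(1+mu)^{-1/2}$ is a mixture of the functions $e^{-su}$. Hence $\xi(\|\cdot\|)$ is positive definite on $\mathbb R^{d+2}$. Integrating out two coordinates preserves positive definiteness.

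The Wendland tapers $\phi_{d,k}$ with $k\ge1$ are regular of order $d+2k+1$ (Wendland [17], Theorem 10.35). Their squares therefore satisfy Theorems 1 and 2, and also Theorems 3 and 4 when $\nu<k+1/2$. For the unsquared tapers $\phi_{1,1}$ and $\phi_{2,1}$ of [16], Theorem 2(i) applies, but we do not know whether $b$ is always non-negative.

### 2.2. *The sign is not the same for all tapers*

For two sites with correlation $\rho$ and taper value $t$,
$$b=\frac{t(1-t)\rho^2}{1-t^2\rho^2}.\tag{7}$$
So Theorem 1 fails for every taper that takes a negative value.

Non-negativity is not sufficient either. Vybíral [15], disproving a conjecture of Hinrichs and Vybíral [7], found a continuous non-negative correlation function $f$, sites $\mathbf x_i$ and weights $y_i$ with
$$\sum_{i,j} y_iy_jf(\mathbf x_i-\mathbf x_j)<\frac1n\Big(\sum_i y_i\Big)^2.$$
This inequality persists when $f$ is multiplied by a sufficiently wide Wendland taper. For the resulting taper, $b<0$ when $\mathbf R$ is close to the matrix of ones.

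## 3. Some matrix inequalities

The first lemma is classical. Part (a) is due to Oppenheim [12], and part (b) is a case of Choi's inequality [2].

**Lemma 1.** *Let $\mathbf A,\mathbf B$ be positive definite $n\times n$ matrices and $\mathbf S$ a correlation matrix. Then*

*(a) $|\mathbf A\circ\mathbf S|\ge|\mathbf A|$;*

*(b) $(\mathbf A\circ\mathbf S)^{-1}\preceq\mathbf A^{-1}\circ\mathbf S$;*

*(c) $\log|\mathbf A|-\log|\mathbf B|\le\mathrm{tr}(\mathbf B^{-1}\mathbf A)-n$.*

The next lemma will allow us to discard the long-range entries of $\mathbf R$. In it, $\mathbf Y$ is an approximate inverse of $\mathbf B$. No bound on $\mathbf R$ in terms of $\mathbf B$ is required.

**Lemma 2.** *Let $\mathbf R,\mathbf B,\mathbf Y$ be positive definite $n\times n$ matrices, $\mathbf H$ a symmetric matrix and $\kappa\ge1$. Suppose that*
$$\kappa^{-1}\mathbf B^{-1}\preceq\mathbf Y\preceq\kappa\mathbf B^{-1},\qquad|\mathbf{BY}|\ge1,\qquad-\kappa\mathbf B\preceq\mathbf H\preceq\kappa\mathbf B,$$
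*and that $\mathrm{tr}(\mathbf{ZR})=\mathrm{tr}(\mathbf{ZH})$ for $\mathbf Z=\mathbf Y$, $\mathbf{YBY}$ and $\mathbf{YBYBY}$. Then*
$$|\mathrm{tr}(\mathbf B^{-1}\mathbf R)-\mathrm{tr}(\mathbf B^{-1}\mathbf H)|\le4\kappa^5[\mathrm{tr}(\mathbf{BY})-n].$$

## 4. Spectral analysis

Let $p>d$ and $\omega_p(\mathbf w)=(1+\|\mathbf w\|)^{-p}$. Splitting the convolution integral at radius $\|\mathbf w\|/2$ gives $\omega_p*\omega_p\le C_p\omega_p$. Let $\mathcal A$ be the space of functions $u(\mathbf x)=\int e^{\imath\mathbf w'\mathbf x}\hat u(\mathbf w)d\mathbf w$ with $\hat u$ real and even and
$$\|u\|_{\mathcal A}=C_p\operatorname{ess\,sup}|\hat u|/\omega_p<\infty.$$
Then $\mathcal A$ is a Banach algebra under pointwise multiplication. It is invariant under dilations and contains all real, even, smooth functions of compact support. Convergence in $\mathcal A$ implies uniform convergence. By (2), a regular taper of order $p$ is an interior point of the cone
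$$\mathcal A_+=\{u\in\mathcal A:\hat u\ge0\}.$$

**Lemma 3.** *Let $\varphi$ be regular of order $p$ and let $u\in\mathcal A$ have compact support. For all large $L$ there is a $u_L\in\mathcal A$ such that $u(\mathbf x)=u_L(\mathbf x)\varphi(\mathbf x/L)$ for all $\mathbf x$, and $u_L\to u$ in $\mathcal A$ as $L\to\infty$.*

For $\mathbf y\in\mathbb R^n$ and $s>d$, define
$$P_{\mathbf y}(\mathbf w)=\sum_{j=1}^ny_je^{\imath\mathbf w'\mathbf x_j},\qquad Q_s(\mathbf y)=\int_{\mathbb R^d}|P_{\mathbf y}(\mathbf w)|^2\omega_s(\mathbf w)d\mathbf w.$$
The following standard estimates are of Plancherel–Pólya type.

**Lemma 4.** *Let $s>d$ and $\epsilon>0$, and let the design lie in $[0,T]^d$. There is a constant $C$, depending only on $s,\epsilon,d,T$, such that*

*(a) $(\sum_jy_j)^2\le CQ_s(\mathbf y)$ for all $\mathbf y$;*

*(b) for $1\le k\le n$, the inequality $Q_{s+2\epsilon}\le Ck^{-2\epsilon/d}Q_s$ holds on a subspace of $\mathbb R^n$ of codimension at most $k-1$.*

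## 5. Tapered covariance matrices

Let $\varphi$ be regular of order $p$ and $\mathbf D_{\mathbf w}=\mathrm{diag}(e^{\imath\mathbf w'\mathbf x_j})$. For $u\in\mathcal A$, define
$$\mathbf R[u]=\big(\mathbf R_{ij}\,u(\mathbf x_i-\mathbf x_j)\big)_{i,j}=\int_{\mathbb R^d}\mathbf D_{\mathbf w}\mathbf R\mathbf D_{\mathbf w}^*\,\hat u(\mathbf w)d\mathbf w.\tag{8}$$
Thus $\mathbf R_1=\mathbf R[\varphi]$. By (2) and (8), there is a constant $C$, depending only on $\varphi$, such that
$$-C\|u\|_{\mathcal A}\mathbf R_1\preceq\mathbf R[u]\preceq C\|u\|_{\mathcal A}\mathbf R_1.\tag{9}$$
Lemma 5 says that one ratio of determinants controls the derivative of $\log|\mathbf R[\varphi]|$ in any given compactly supported direction that preserves the diagonal.

**Lemma 5.** *Let $v\in\mathcal A$ have compact support and satisfy $v(0)=0$. There are constants $C_v$ and $L_v>1$, depending only on $v$ and $\varphi$, such that*
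$$|\mathrm{tr}(\mathbf R_1^{-1}\mathbf R[v])|\le C_v\log\frac{|\mathbf R_1|}{|\mathbf R_L|},\qquad\forall L\ge L_v.$$

The remaining two lemmas concern bounded domains.

**Lemma 6.** *There is a constant $C$, depending only on $\varphi$ and $T$, such that for $0<\gamma\le1$:*

*(a) $\mathbf R\preceq C\gamma^{-d}\mathbf R_\gamma$ if the design lies in $[0,T]^d$;*

*(b) $\mathbf R\preceq C\mathbf R_\gamma$ if the design lies in $[0,\gamma T]^d$.*

**Lemma 7.** *Under the assumptions of Theorem 3, $h(\gamma)\le C$ for $n^{-a}\le\gamma\le1$, where $C$ does not depend on $n$ or the design.*

## 6. Proof of Theorem 1

The argument applies to any positive definite matrix $\mathbf R$. Dividing the sites by $\gamma$ while keeping $\mathbf R$ fixed, we may take $\gamma=1$.

Let $I_s=\{i:S_s(\mathbf x_i,\mathbf x_i)=1\}$. Since $\varphi(0)=1$, (1) gives $\mu\{s:i\in I_s\}=1$ for each $i$. Also $S_s(\mathbf x_i,\mathbf x_j)=0$ unless $i,j\in I_s$. A superscript $s$ will denote restriction to $I_s$, and $\mathbf S^s$ is the correlation matrix $(S_s(\mathbf x_i,\mathbf x_j))_{i,j\in I_s}$. Integrands are zero when $I_s$ is empty.

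Put $\mathbf y=\mathbf R_1^{-1}\mathbf X_n$. Maximizing the integrand below over $\mathbf y^s$ and then using Lemma 1(b), we obtain
$$\begin{aligned}
n\hat\sigma_1^2&=2\mathbf y'\mathbf X_n-\mathbf y'\mathbf R_1\mathbf y\\
&=\int\big[2(\mathbf y^s)'\mathbf X_n^s-(\mathbf y^s)'(\mathbf R^s\circ\mathbf S^s\circ\mathbf S^s)\mathbf y^s\big]\mu(ds)\\
&\le\int(\mathbf X_n^s)'(\mathbf R^s\circ\mathbf S^s\circ\mathbf S^s)^{-1}\mathbf X_n^s\,\mu(ds)\\
&\le\int(\mathbf X_n^s)'\big[(\mathbf R^s\circ\mathbf S^s)^{-1}\circ\mathbf S^s\big]\mathbf X_n^s\,\mu(ds).
\end{aligned}$$
The last integrand is non-negative and has expectation
$$\sigma^2\,\mathrm{tr}[(\mathbf R^s\circ\mathbf S^s)^{-1}(\mathbf R^s\circ\mathbf S^s)]=\sigma^2\,\#I_s.$$
Since $\int\#I_s\,\mu(ds)=n$, the last integral divided by $n$ is an unbiased estimator of $\sigma^2$. When $\varphi=\psi^2$, it is the two-taper estimator of [9] with taper $\psi$. □

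## 7. Proof of Theorem 2

As in Section 6, it suffices to prove (3) and (4) for $\gamma=1$. Write $\mathbf B=\mathbf R_1$ and let $p$ be the order of $\varphi$.

*Proof of (3).* Fix an infinitely differentiable taper $U$, for example the normalized self-convolution of an even bump function. Fix also an even, smooth, compactly supported $\chi$ with $\chi(\mathbf x)=1$ for $\|\mathbf x\|\le5$. We taper the inverse, as in [9], and truncate $\mathbf R$:
$$\mathbf Y=\mathbf B^{-1}\circ\big(U(\mathbf x_i-\mathbf x_j)\big)=\int\mathbf D_{\mathbf w}\mathbf B^{-1}\mathbf D_{\mathbf w}^*\,\hat U(\mathbf w)d\mathbf w,\qquad\mathbf H=\mathbf R[\chi].$$

We check the hypotheses of Lemma 2. By (8),
$$\mathbf D_{\mathbf w}\mathbf B\mathbf D_{\mathbf w}^*=\int\mathbf D_{\mathbf z}\mathbf R\mathbf D_{\mathbf z}^*\,\hat\varphi(\mathbf z-\mathbf w)d\mathbf z.$$
By (2), the ratio $\hat\varphi(\mathbf z-\mathbf w)/\hat\varphi(\mathbf z)$ lies between $c\,\omega_p(\mathbf w)$ and $C/\omega_p(\mathbf w)$. Comparing the last display with $\mathbf B$ and inverting gives
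$$c\,\omega_p(\mathbf w)\mathbf B^{-1}\preceq\mathbf D_{\mathbf w}\mathbf B^{-1}\mathbf D_{\mathbf w}^*\preceq\frac{C}{\omega_p(\mathbf w)}\mathbf B^{-1}.$$
Since $\hat U$ is a rapidly decreasing probability density, $\kappa^{-1}\mathbf B^{-1}\preceq\mathbf Y\preceq\kappa\mathbf B^{-1}$ for some $\kappa$ depending only on $\varphi$. After enlarging $\kappa$, (9) gives $-\kappa\mathbf B\preceq\mathbf H\preceq\kappa\mathbf B$. Lemma 1(a) gives $|\mathbf{BY}|\ge1$.

The $(i,j)$ entries of $\mathbf B$ and $\mathbf Y$ vanish when $\|\mathbf x_i-\mathbf x_j\|\ge1$. Hence those of $\mathbf Y$, $\mathbf{YBY}$ and $\mathbf{YBYBY}$ vanish when $\|\mathbf x_i-\mathbf x_j\|>5$. At all other positions $\mathbf H$ and $\mathbf R$ agree, so the three trace identities hold.

Next we observe that
$$\mathrm{tr}(\mathbf B^{-1}\mathbf H)-n=\mathrm{tr}(\mathbf B^{-1}\mathbf R[\chi-\varphi]),\qquad\mathrm{tr}(\mathbf{BY})-n=\mathrm{tr}(\mathbf B^{-1}\mathbf R[\varphi U-\varphi]).$$
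Both $\chi-\varphi$ and $\varphi U-\varphi$ satisfy the hypotheses of Lemma 5. Let $L_0$ be the larger of the two thresholds given by that lemma. For $L\ge L_0$, Lemmas 2 and 5 yield
$$n|b(1)|\le|\mathrm{tr}(\mathbf B^{-1}\mathbf H)-n|+4\kappa^5[\mathrm{tr}(\mathbf{BY})-n]\le C\log\frac{|\mathbf R_1|}{|\mathbf R_L|}.$$

*Proof of (4).* For $\eta>0$, define
$$\psi_\eta(\mathbf x)=\psi(\mathbf x)\Big(\frac{1+\eta}{1+\eta\varphi(L\mathbf x)}\Big)^{1/2},\qquad\mathbf A=\frac{\mathbf R+\eta\mathbf R_{1/L}}{1+\eta}.$$
The binomial series shows that $\psi_\eta\in\mathcal A$ for small $\eta$, and that $\psi_\eta\to\psi$ in $\mathcal A$ as $\eta\to0$. As $\psi$ is interior to $\mathcal A_+$, we may fix $\eta>0$, depending only on $\psi$ and $L$, such that $\psi_\eta$ is a taper.

Tapering $\mathbf A$ with $\psi_\eta^2$ gives exactly $\mathbf B$. Theorem 1, applied to $\mathbf A$, therefore gives $\mathrm{tr}(\mathbf B^{-1}\mathbf A)\le n$. Rearranging and using Lemma 1(c),
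$$n\,b(1)\ge\eta\,[\mathrm{tr}(\mathbf B^{-1}\mathbf R_{1/L})-n]\ge\eta\log\frac{|\mathbf R_{1/L}|}{|\mathbf R_1|}.$$
This is (4) with $c_L=\eta$.

*Summation over ranges.* Since $h(\gamma)\to0$ as $\gamma\to\infty$, the bounds (3) and (4) telescope to
$$\sum_{j\ge0}|b(L^j\gamma)|\le Ch(\gamma),\qquad\sum_{j\ge1}b(L^j\gamma)\ge c_Lh(\gamma),$$
respectively. Under (ii) we have $b\ge0$, so the first part of (5) follows.

Now take $L=L_0$, replace $\gamma$ by $L^{-k}\gamma$ and let $k\to\infty$. This gives the same bounds for the sums over $j\in\mathbb Z$, with $h_0$ in place of $h(\gamma)$. Integrating them over $1\le\gamma<L$ with respect to $d\gamma/\gamma$ proves the integral bounds in (i) and (ii), after enlarging $C$. □

## 8. Proof of Theorem 3

Let $L=2^k\ge L_0$ and $\Delta(\gamma)=h(\gamma)-h(L\gamma)$. By (3), $\Delta\ge0$. Since $h\ge0$, telescoping and Lemma 7 give
$$\sum_{\gamma\in\Gamma_n}\Delta(\gamma)\le k\max_{\gamma\in\Gamma_n}h(\gamma)\le C,\qquad\text{and hence}\qquad\sum_{\gamma\in\Gamma_n}|b(\gamma)|\le C.\tag{10}$$

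The variable $\hat\sigma_\gamma^2/\sigma^2$ is distributed as $n^{-1}\sum_i\lambda_i^{-1}Z_i^2$, where the $Z_i$ are independent $N(0,1)$ variables. Lemma 6(a) gives $\lambda_i^{-1}\le C\gamma^{-d}$. Thus for $\gamma\in\Gamma_n$,
$$\mathrm{Var}\Big(\frac{\hat\sigma_\gamma^2}{\sigma^2}\Big)=\frac2{n^2}\sum_{i=1}^n\lambda_i^{-2}\le\frac{C[1-b(\gamma)]}{n\gamma^d}\le\frac C{n\gamma^d}.$$
Summing a geometric series, we get
$$\sum_{\gamma\in\Gamma_n}\big[\mathrm{Var}(\hat\sigma_\gamma^2/\sigma^2)\big]^{1/2}\le Cn^{-\beta},\qquad\beta=\frac{1-ad}2=\frac{\nu}{2(\nu+\epsilon)}>0.\tag{11}$$
Now (6) follows from (10) and (11).

Let $V_n$ be either $\bar\sigma_n^2/\sigma^2$ or $\hat\sigma^2_{\gamma_n^*}/\sigma^2$. The range $\gamma_n^*$ is non-random, and $\Delta(\gamma_n^*)\le C/\#G_n$ by (10). In both cases, (3), (10) and (11) give
$$|EV_n-1|\le C/\#G_n,\qquad\mathrm{Var}(V_n)\le Cn^{-2\beta}.$$
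As $\#G_n=O(\log n)$, the mean absolute error is $O(1/\#G_n)$.

Finally, $V_n-EV_n$ is a linear combination of independent centered $\chi_1^2$ variables. The Marcinkiewicz–Zygmund inequality gives $E(V_n-EV_n)^{2r}\le C_rn^{-2r\beta}$ for each integer $r\ge1$. Choose $r$ with $2r\beta>1$. Markov's inequality and the Borel–Cantelli lemma show that $V_n\to1$ with probability 1. □

## 9. Proof of Theorem 4

We build two small clusters of sites whose fine-scale contrasts behave like the two sites in (7).

Let $\mathbf e_1$ be the first coordinate vector. Choose $\zeta\in(0,T/2]$ with $t=\varphi(\zeta\mathbf e_1)>0$. Since $\varphi$ has a spectral density, $t<1$. Put
$$\mathbf z_n=\gamma_n\zeta\mathbf e_1,\qquad \tau=\frac{16-t}{16-t^2}<1,$$
and fix an integer $q>\nu$.

*Step 1: a fixed sample size.* Fix $n$ with $m=\lfloor n/2\rfloor>q$. For $0<\delta<\gamma_n\zeta/n$, take the sites
$$j\delta\mathbf e_1\quad(1\le j\le n-m),\qquad\mathbf z_n+j\delta\mathbf e_1\quad(1\le j\le m).$$
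They are distinct and lie in $[0,\gamma_nT]^d$. Let $K$ have spectral density $f=f_\nu(1+g)$, where $g$ is even and measurable, $|g|\le1/2$, and $g(\mathbf w)=\frac12\cos(\mathbf w'\mathbf z_n)$ outside a bounded set. In this step constants may depend on $n$.

Let
$$\mathcal C=\Big\{\mathbf y\in\mathbb R^m:\sum_jy_jj^l=0\text{ for }0\le l<q\Big\},\qquad A_{\mathbf y}(\mathbf u)=\sum_jy_je^{\imath ju_1}.$$
For $\mathbf y\in\mathcal C$ we have $|A_{\mathbf y}(\mathbf u)|\le C\|\mathbf y\|\min\{1,\|\mathbf u\|^q\}$. Hence
$$\langle\mathbf y,\tilde{\mathbf y}\rangle=\int_{\mathbb R^d}A_{\mathbf y}(\mathbf u)\overline{A_{\tilde{\mathbf y}}(\mathbf u)}\,\|\mathbf u\|^{-2\nu-d}d\mathbf u$$
is a real inner product on $\mathcal C$. For fixed $\mathbf v,\mathbf s\in\mathbb R^d$, as $\delta\to0$,
$$\delta^{-2\nu}\int A_{\mathbf y}(\delta\mathbf w)\overline{A_{\tilde{\mathbf y}}(\delta\mathbf w)}\,e^{\imath\mathbf w'\mathbf s}f_\nu(\mathbf w-\mathbf v)d\mathbf w\to\langle\mathbf y,\tilde{\mathbf y}\rangle\,\mathcal I\{\mathbf s=0\}.\tag{12}$$
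To see this, substitute $\mathbf u=\delta\mathbf w$. The function $\delta^{-2\nu-d}f_\nu(\mathbf u/\delta-\mathbf v)$ tends to $\|\mathbf u\|^{-2\nu-d}$ and is at most $C_{\mathbf v}\|\mathbf u\|^{-2\nu-d}$. So (12) follows from dominated convergence and the Riemann–Lebesgue lemma.

Let $\mathcal V\subset\mathbb R^n$ consist of the vectors that put weights $\mathbf y\in\mathcal C$ on the first $m$ sites of the first cluster, weights $\tilde{\mathbf y}\in\mathcal C$ on the second cluster, and zero on any remaining site. Its codimension is at most $2q+1$. Define
$$J_\delta(\mathbf v)=\delta^{-2\nu}\int\big|A_{\mathbf y}(\delta\mathbf w)+e^{\imath\mathbf w'\mathbf z_n}A_{\tilde{\mathbf y}}(\delta\mathbf w)\big|^2f(\mathbf w-\mathbf v)d\mathbf w.$$
On $\mathcal V$, the quadratic forms of $\delta^{-2\nu}\mathbf R$ and $\delta^{-2\nu}\mathbf R_{\gamma_n}$ are, respectively,
$$J_\delta(0)\qquad\text{and}\qquad\int J_\delta(\mathbf v)\gamma_n^d\hat\varphi(\gamma_n\mathbf v)d\mathbf v.$$

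A bounded set of $\mathbf w$ contributes $O(\delta^{2q-2\nu})$ to $J_\delta(\mathbf v)$. Expanding the square and the cosine, we obtain from (12)
$$J_\delta(\mathbf v)\to\langle\mathbf y,\mathbf y\rangle+\langle\tilde{\mathbf y},\tilde{\mathbf y}\rangle+\tfrac12\cos(\mathbf v'\mathbf z_n)\langle\mathbf y,\tilde{\mathbf y}\rangle.$$
Moreover, for fixed $\mathbf y,\tilde{\mathbf y}$,
$$J_\delta(\mathbf v)\le C\delta^{-2\nu}\int\big[\min\{1,\delta\|\mathbf w\|\}^{2q}+\min\{1,\delta\|\mathbf v\|\}^{2q}\big]f_\nu(\mathbf w)d\mathbf w\le C(1+\|\mathbf v\|^{2\nu}).$$
This bound is integrable against $\hat\varphi(\gamma_n\mathbf v)$, because the order of $\varphi$ exceeds $2\nu+d$. Therefore, in an orthonormal basis of $\mathcal C$, the two quadratic forms converge to
$$\begin{pmatrix}1&1/4\\1/4&1\end{pmatrix}\otimes\mathbf I_{m-q}\qquad\text{and}\qquad\begin{pmatrix}1&t/4\\t/4&1\end{pmatrix}\otimes\mathbf I_{m-q}.$$

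Let $\Lambda_n$ be the sum of the eigenvalues of the first form relative to the second on $\mathcal V$. It tends to $2(m-q)\tau$ as $\delta\to0$. We may thus fix $\delta$ so that
$$\Lambda_n<n\tau.\tag{13}$$

*Step 2: one covariance for all $n$.* Start at $n=2q+2$ with $W_n=0$ and $g_n(\mathbf w)=\frac12\cos(\mathbf w'\mathbf z_n)$. Given $g_n$, choose the $n$th design by Step 1.

Changing $g_n$ on $\{\|\mathbf w\|\ge W\}$, subject to being even and bounded by $1/2$, changes each entry of $\mathbf R$ by at most $\int_{\|\mathbf w\|\ge W}f_\nu$. So there is a $W_{n+1}>W_n+1$ such that (13) survives every such change on $\{\|\mathbf w\|\ge W_{n+1}\}$. Let $g_{n+1}$ equal $\frac12\cos(\mathbf w'\mathbf z_{n+1})$ on this set and $g_n$ elsewhere.

Let $g$ be the pointwise limit of the $g_n$. For the spectral density $f_\nu(1+g)$, (13) holds for every $n\ge2q+2$.

*Step 3: conclusion.* By Lemma 6(b), the eigenvalues of $\mathbf R_{\gamma_n}^{-1}\mathbf R$ are bounded by a constant $C$ not depending on $n$. Cauchy's interlacing theorem and (13) give
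$$\mathrm{tr}(\mathbf R_{\gamma_n}^{-1}\mathbf R)\le\Lambda_n+(2q+1)C\le n\tau+(2q+1)C.$$
Hence $\liminf_nb(\gamma_n)\ge1-\tau>0$. Since $\hat\sigma^2_{\gamma_n}\ge0$, Fatou's lemma rules out convergence in probability to $\sigma^2$. This gives (i).

For (ii), apply (i) to any choice of $\gamma_n\in G_n$. By Theorem 1,
$$\#G_n\,(\sigma^2-E\bar\sigma_n^2)=\sigma^2\sum_{\gamma\in G_n}b(\gamma)\ge\sigma^2b(\gamma_n).$$
If $\#G_n$ is bounded along a subsequence, Fatou's lemma again rules out consistency. The converse is Theorem 3. □

## 10. Appendix

**Proof of Lemma 1.** For (a), see [12] or Horn and Johnson [8], Section 7.8. For (b), the Schur product theorem gives
$$\begin{pmatrix}\mathbf A\circ\mathbf S&\mathbf I\\\mathbf I&\mathbf A^{-1}\circ\mathbf S\end{pmatrix}=\begin{pmatrix}\mathbf A&\mathbf I\\\mathbf I&\mathbf A^{-1}\end{pmatrix}\circ\begin{pmatrix}\mathbf S&\mathbf S\\\mathbf S&\mathbf S\end{pmatrix}\succeq0,$$
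and we take the Schur complement. For (c), apply $\log x\le x-1$ to the eigenvalues of $\mathbf B^{-1}\mathbf A$. □

**Proof of Lemma 2.** Put $\mathbf M=\mathbf B^{1/2}\mathbf Y\mathbf B^{1/2}$ and $\mathbf G=\mathbf B^{-1/2}\mathbf H\mathbf B^{-1/2}$. The operator norm of $\mathbf G$ is at most $\kappa$. The eigenvalues $m_i$ of $\mathbf M$ lie in $[\kappa^{-1},\kappa]$ and satisfy $\sum\log m_i\ge0$. By Taylor's theorem,
$$\sum_i(m_i-1)^2\le2\kappa^2\sum_i(m_i-1-\log m_i)\le2\kappa^2[\mathrm{tr}(\mathbf{BY})-n].\tag{14}$$

Let $\mathbf N=2\mathbf Y-\mathbf{YBY}$, which is one Newton–Schulz step towards $\mathbf B^{-1}$, and let $\mathbf W=\mathbf Y-2\mathbf{YBY}+\mathbf{YBYBY}$. Then
$$\mathbf B^{-1}-\mathbf N=\mathbf B^{-1/2}(\mathbf I-\mathbf M)^2\mathbf B^{-1/2},\qquad\mathbf W=\mathbf B^{-1/2}\mathbf M(\mathbf I-\mathbf M)^2\mathbf B^{-1/2}.$$
Thus $0\preceq\mathbf B^{-1}-\mathbf N\preceq\kappa\mathbf W$. Using $\mathbf R\succeq0$ and the trace identities,
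$$0\le\mathrm{tr}[(\mathbf B^{-1}-\mathbf N)\mathbf R]\le\kappa\,\mathrm{tr}(\mathbf{WR})=\kappa\,\mathrm{tr}[\mathbf M(\mathbf I-\mathbf M)^2\mathbf G]\le\kappa^3\sum_i(m_i-1)^2.$$
Since $\mathrm{tr}(\mathbf{NR})=\mathrm{tr}(\mathbf{NH})$, we also have
$$|\mathrm{tr}(\mathbf{NR})-\mathrm{tr}(\mathbf B^{-1}\mathbf H)|=|\mathrm{tr}[(\mathbf I-\mathbf M)^2\mathbf G]|\le\kappa\sum_i(m_i-1)^2.$$
Adding these two bounds and using (14) gives the result. □

**Proof of Lemma 3.** Let $\chi$ be even, smooth, compactly supported and equal to 1 on the support of $u$. Put $v_L(\mathbf x)=\chi(\mathbf x)[1-\varphi(\mathbf x/L)]$, so that
$$\hat v_L(\mathbf w)=\int[\hat\chi(\mathbf w)-\hat\chi(\mathbf w-\mathbf z/L)]\hat\varphi(\mathbf z)d\mathbf z.$$
Since $\hat\chi$ is a Schwartz function, the region $\|\mathbf z\|\le L$ contributes at most
$$C\omega_p(\mathbf w)\int\min\{1,\|\mathbf z\|/L\}\,\hat\varphi(\mathbf z)d\mathbf z$$
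in absolute value. The last integral tends to zero by dominated convergence.

In the region $\|\mathbf z\|>L$, substitute $\mathbf z=L\mathbf s$. For $\|\mathbf s\|>1$ we have $L^d\hat\varphi(L\mathbf s)\le CL^{d-p}\omega_p(\mathbf s)$. This region therefore contributes at most
$$CL^{d-p}(\omega_p+\omega_p*\omega_p)(\mathbf w)\le CL^{d-p}\omega_p(\mathbf w).$$
Hence $\|v_L\|_{\mathcal A}\to0$.

For large $L$, set $u_L=u+\sum_{k\ge1}uv_L^k$. Then $u_L\to u$ in $\mathcal A$ and $u_L(1-v_L)=u$. The function $u_L$ vanishes off the support of $u$, and $1-v_L(\mathbf x)=\varphi(\mathbf x/L)$ on that support. □

**Proof of Lemma 4.** Let $\theta$ be smooth, compactly supported in $(-T/2,3T/2)^d$ and equal to 1 on $[0,T]^d$. Put $\mathbf w_{\mathbf l}=\pi\mathbf l/T$ for $\mathbf l\in\mathbb Z^d$. Expand $\theta(\mathbf x)e^{\imath\mathbf w'\mathbf x}$ as a Fourier integral, and also as a Fourier series on the cube of side $2T$. Evaluating at the sites gives
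$$P_{\mathbf y}(\mathbf w)=\int P_{\mathbf y}(\mathbf v)\hat\theta(\mathbf v-\mathbf w)d\mathbf v=\Big(\frac\pi T\Big)^d\sum_{\mathbf l}P_{\mathbf y}(\mathbf w_{\mathbf l})\hat\theta(\mathbf w_{\mathbf l}-\mathbf w).\tag{15}$$
Part (a) follows from the first identity at $\mathbf w=0$ and the Cauchy–Schwarz inequality, since $\int|\hat\theta|^2/\omega_s<\infty$.

The Cauchy–Schwarz inequality in (15) also gives
$$|P_{\mathbf y}(\mathbf w_{\mathbf l})|^2\le C\int|P_{\mathbf y}(\mathbf v)|^2|\hat\theta(\mathbf v-\mathbf w_{\mathbf l})|d\mathbf v,\qquad|P_{\mathbf y}(\mathbf w)|^2\le C\sum_{\mathbf l}|P_{\mathbf y}(\mathbf w_{\mathbf l})|^2|\hat\theta(\mathbf w_{\mathbf l}-\mathbf w)|.$$
Using $\omega_s(\mathbf w)\le\omega_s(\mathbf v)(1+\|\mathbf v-\mathbf w\|)^s$ and the rapid decay of $\hat\theta$, we conclude that
$$c\,Q_s(\mathbf y)\le\sum_{\mathbf l}|P_{\mathbf y}(\mathbf w_{\mathbf l})|^2\omega_s(\mathbf l)\le C\,Q_s(\mathbf y).\tag{16}$$

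Part (b) is trivial for $k=1$. For $k\ge2$, let $m\ge0$ be the largest integer with $(2m+1)^d\le k-1$. Require that $P_{\mathbf y}(\mathbf w_{\mathbf l})=0$ whenever $\max_i|l_i|\le m$. By conjugate symmetry, this imposes at most $(2m+1)^d$ real linear conditions. Every other $\mathbf l$ has $1+\|\mathbf l\|\ge m+2\ge k^{1/d}/2$. Now apply (16) with $s$ and with $s+2\epsilon$. □

**Proof of Lemma 5.** Choose $\eta>0$ such that $\varphi+\eta v$ and $\varphi-\eta v$ are interior to $\mathcal A_+$. By Lemma 3, for all large $L$ there are $u_\pm\in\mathcal A_+$ with
$$\varphi(\mathbf x)\pm\eta v(\mathbf x)=u_\pm(\mathbf x)\varphi(\mathbf x/L).$$
Setting $\mathbf x=0$ gives $u_\pm(0)=1$. Thus $\mathbf R_1\pm\eta\mathbf R[v]$ is the Hadamard product of $\mathbf R_L$ with a correlation matrix. By Lemma 1(a) and (c),
$$\log|\mathbf R_L|\le\log|\mathbf R_1\pm\eta\mathbf R[v]|\le\log|\mathbf R_1|\pm\eta\,\mathrm{tr}(\mathbf R_1^{-1}\mathbf R[v]).$$
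Using both signs gives the lemma with $C_v=1/\eta$. □

**Proof of Lemma 6.** For $\gamma\le1$, (2) and Lemma 4(a) give
$$\sum_{i,j}y_iy_j\varphi\Big(\frac{\mathbf x_i-\mathbf x_j}\gamma\Big)=\int|P_{\mathbf y}(\mathbf w)|^2\gamma^d\hat\varphi(\gamma\mathbf w)d\mathbf w\ge c\gamma^dQ_p(\mathbf y)\ge c\gamma^d\Big(\sum_jy_j\Big)^2.$$
So the taper matrix dominates $c\gamma^d$ times the matrix of ones. Taking Hadamard products with $\mathbf R$ proves (a). For (b), divide the sites by $\gamma$, keep $\mathbf R$ fixed, and apply (a) with range 1. □

**Proof of Lemma 7.** Put $s=2\nu+d$, so that the order of $\varphi$ is $p=s+2\epsilon$. Split the convolution for the spectral density of the tapered $M_\nu$ at $\|\mathbf v\|=\|\mathbf w\|/2$. For $\gamma\le1$ this gives
$$\int f_\nu(\mathbf w-\mathbf v)\gamma^d\hat\varphi(\gamma\mathbf v)d\mathbf v\le C\omega_s(\mathbf w)+C\gamma^d\omega_p(\gamma\mathbf w)\le C\omega_s(\mathbf w)+C\gamma^{-2\nu-2\epsilon}\omega_p(\mathbf w).$$
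For $\gamma\ge n^{-a}$ we have $\gamma^{-2\nu-2\epsilon}\le n^{2\epsilon/d}$. Since $K\in\mathcal K_\nu$ and tapering preserves the order $\preceq$,
$$\mathbf y'\mathbf R\mathbf y\ge c\,Q_s(\mathbf y),\qquad\mathbf y'\mathbf R_\gamma\mathbf y\le C\big[Q_s(\mathbf y)+n^{2\epsilon/d}Q_{s+2\epsilon}(\mathbf y)\big].$$
Lemma 4(b) and the Courant–Fischer theorem give $\lambda_k\le C(n/k)^{2\epsilon/d}$ for $1\le k\le n$. As $\sum_{k=1}^n\log(n/k)\le n$, we obtain $h(\gamma)\le\log C+2\epsilon/d$. □
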